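# Diversity in Coherent TE-QKD Channels: Infinite Diversity from Nine Public Bits for Any Number of Photons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much public discussion is needed for infinite diversity in time-entanglement quantum key distribution (TE-QKD). A protocol that first measures the arrival times of $L$ photon pairs needs at least $\log_2(L+1)$ public bits at full multiplexing gain. We prove that this growth disappears when the photons are reconciled before the key is measured. The model is a cyclic frame with discretized Gaussian time and frequency shifts, ideal local quantum operations, and no pre-shared resource. For every $L$, three alternating messages totalling nine bits produce a maximally entangled state, and hence a secret key, with infinite diversity at full multiplexing gain. At every gain strictly between $0$ and $L$, unlimited discussion improves the error exponent by at most an $L$-dependent constant factor. Conversely, with one public bit, producing even one entangled qubit pair has diversity at most $L$. For a single photon pair and a fixed number of output qubit pairs, the optimal diversity with one, two and three possible transcripts is exactly $1/2$, $1$ and $\infty$.

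## I. Introduction

In TE-QKD, Alice and Bob derive a key from the arrival times of entangled photons, and they correct the effect of timing jitter by public discussion [2]. Al-Qahtani, Li and Boutros [1] explain that a photon near a bin border acts like a deep fade. The uncoded error probability therefore decays only as $\gamma^{-1/2}$ in the signal-to-noise ratio (SNR) $\gamma$. They discovered that a short code can make this decay exponential, so that finite resources give infinite diversity.

The codes satisfying their distance conditions disclose at least one bit per photon [1, Corollaries 2 and 3]. The resources are thus finite for each block, but they grow with the number $L$ of photons. This paper asks whether they must grow.

For measured data, they must. Dunkelman et al. [3] showed that consistently rounding a noisy vector in $\mathbb R^L$ takes $L+1$ possible messages, under regularity assumptions on the rounding cells. The obstruction is topological. A colouring theorem of Karasev [4] and Matdinov [5] extends it to arbitrary classical reconciliation at full multiplexing gain (Proposition 1).

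Alice and Bob, however, hold quantum systems. They can first turn their noisy photons into a maximally entangled state and measure the key afterwards. We call this *coherent reconciliation*. It is the entanglement-distillation route to security [6], and the codes of Gottesman, Kitaev and Preskill (GKP) implement it for small shifts by announcing syndrome information for every mode [7], [8]. Ambainis and Yang [9] studied the communication cost of distillation for qubit noise models. For shift noise, we know of no earlier bound independent of $L$, and of no earlier proof that one bit fails.

*Our Main Contributions.* The following results hold in the model of Section II.

- For every $L$, a two-way protocol with $384$ transcripts attains infinite diversity at every multiplexing gain $r\le L$. Its error bound holds for every input state, including one prepared by an eavesdropper. See Theorem 1.
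- Let the output dimension $K$ be a power of two, between $2^{10L}$ and a constant fraction of its maximum. Then the optimal error is $\exp(-\Theta(\sqrt\gamma/K^{1/L}))$, both with nine bits and with unlimited discussion. See Theorem 2.
- Coherent reconciliation with one public bit has diversity at most $L$, for every $K\ge2$. For $r\le1$, infinite diversity therefore needs exactly three transcripts. See Theorem 3 and Corollary 2.
- For one photon pair and a fixed number of output qubit pairs, we determine the optimal diversity for every number of transcripts. See Proposition 2.

These are information-theoretic limits. They assume ideal quantum processing, and they do not count authentication or parameter estimation. Theorems 2 and 3 concern entangled output. We do not claim their lower bounds for protocols that produce only a key.

*Paper Organization.* Section II gives the model. Section III compares classical and coherent reconciliation. Section IV builds a seven-bit subroutine. Section V proves the main theorems, Section VI treats a single photon pair, and Section VII concludes.

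## II. Coherent TE-QKD Channel Model and Notations

In [1], a frame has $N$ unit bins, and the two measured times differ by a Gaussian variable of variance $2/\gamma$. We remove border effects by making the frame cyclic. We divide it into $n$ time slots, where $n$ is the power of two with
$$N\sqrt\gamma\le n<2N\sqrt\gamma .$$
The relative jitter then has a standard deviation between $\sqrt2$ and $2\sqrt2$ slots.

A photon has state space $\mathbb C^n$. With $\omega=e^{2\pi i/n}$, the time and frequency shifts are
$$X|u\rangle=|u+1\rangle,\qquad Z|u\rangle=\omega^u|u\rangle,\qquad u\in\mathbb Z_n .$$
For $z=(a_1,b_1,\dots,a_L,b_L)\in\mathbb Z^{2L}$, put $D_z=\bigotimes_j X^{a_j}Z^{b_j}$.

For an operator $T$, write $|T\rangle\!\rangle=\sum_u|u\rangle\otimes T|u\rangle$, where Alice holds the first factor. Then $(A\otimes B)|T\rangle\!\rangle=|BTA^\top\rangle\!\rangle$, and Bob's reduced operator is $TT^*$. The maximally entangled state of dimension $K$ is $\Phi_K=|I_K\rangle\!\rangle/\sqrt K$. The vectors $\Psi_z=n^{-L/2}|D_z\rangle\!\rangle$, $z\in\mathbb Z_n^{2L}$, form an orthonormal basis.

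The channel delivers the state
$$\rho_\gamma=\mathbb E_z\,|\Psi_z\rangle\langle\Psi_z| .$$
The coordinates of $z$ are independent centred Gaussians, rounded to integers, with standard deviations in a fixed interval $[s_0,s_1]\subset(0,\infty)$. Measuring all times gives a uniform $x\in\mathbb Z_n^L$ to Alice and $x+a$ to Bob. This is the $X$–$Y$ model of [1] at slot resolution. The frequency noise is an addition to that model and does not affect these measurements.

Let $p_0>0$ be a lower bound, independent of $n$, on the probability of each $z\in\{0,\pm1\}^{2L}$. Let $\Pi_\Delta$ project onto the span of the $\Psi_z$ with $\|z\|_\infty<\Delta$. For $\Delta\ge1$, the Gaussian tail bound gives
$$\operatorname{tr}[\rho_\gamma(I-\Pi_\Delta)]\le4L\exp\!\big(-\Delta^2/(8s_1^2)\big).\tag{1}$$

**Definition 1.** A *coherent protocol with $M$ transcripts* consists of local quantum operations and an interactive classical discussion with at most $M$ possible transcripts. It never aborts, and it outputs two registers of dimension $K\ge2$. Its error is $\varepsilon=1-\langle\Phi_K|\rho_{\rm out}|\Phi_K\rangle$. For a family of protocols applied to $\rho_\gamma$, the diversity and the multiplexing gain [10] are
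$$d=\liminf_{\gamma\to\infty}\frac{-\log\varepsilon}{\log\gamma},\qquad r=\lim_{\gamma\to\infty}\frac{\log K}{\log\sqrt\gamma}.$$

The output fidelity is at most $n^L/K$, so full multiplexing gain means $r=L$.

Measuring the output registers gives a key. By Uhlmann's theorem, this key is within trace distance $\sqrt\varepsilon$ of a uniform common key that is independent of an eavesdropper holding the transcript and a purification of the input. Infinite diversity therefore covers both reliability and secrecy.

Constants $c,C>0$ may depend on $L$, $s_0$ and $s_1$. They do not depend on $n$, or on $K$ outside Section VI.

## III. From Classical to Coherent Reconciliation

### A. Diversity after Measuring the Arrival Times

Call two distinct points of $\{0,\dots,n-1\}^L$ adjacent if they differ by at most one in every coordinate. Karasev [4, Theorem 1.2] proved that every colouring of this grid with $M\le L$ colours has a monochromatic connected component with at least $cn^{L-M+1}$ points. The following consequence is our classical benchmark.

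**Proposition 1.** *Suppose that Alice and Bob measure all arrival times and then run a randomized interactive classical protocol with $M\le L$ transcripts. Suppose that their keys are within total variation distance $\varepsilon$ of a uniform common key with $K\ge Cn^{M-1}$ values. Then $\varepsilon\ge cn^{-L}$. In particular, infinite diversity at $r=L$ requires $M\ge L+1$.*

*Proof.* Every equal or adjacent input pair has probability at least $p_0n^{-L}$. Assume $\varepsilon<p_0n^{-L}/(4M)$. On each such pair, the keys then disagree with probability less than $1/(4M)$.

Colour $x$ by a transcript $t(x)$ that has probability at least $1/M$ on input $(x,x)$. Given this input and transcript, the keys are independent, with laws $p$ and $q$, and
$$\tfrac34\le\sum_kp_kq_k\le\max_k\sqrt{p_kq_k}.$$
Hence some key $k(x)$ satisfies $\mathbb P(t(x),k(x),k(x)\mid x,x)\ge1/(2M)$.

In a classical protocol, $\mathbb P(t,k,k'\mid x,y)$ is a function of $(t,k,x)$ times a function of $(t,k',y)$. If adjacent points $x,x'$ had the same colour $t$ and different keys $k,k'$, we would get
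$$\mathbb P(t,k,k'\mid x,x')\;\mathbb P(t,k',k\mid x',x)\ge(2M)^{-2}.$$
This contradicts the disagreement bound, so $k(x)$ is constant on monochromatic components.

By Karasev's theorem, some key value has probability at least $c'n^{1-M}$. This probability is also at most $1/K+\varepsilon$. For $C\ge2/c'$ we obtain $\varepsilon\ge c'n^{1-M}/2\ge c'n^{-L}/2$. ∎

### B. Coherent Reconciliation with a Common Cut

Write $n=\kappa g^2$, where $\kappa$ and $g$ are powers of two. For $\xi\in\mathbb Z^2$, define the shifted GKP encoding [7]
$$J_\xi|k\rangle=X^{\xi_1}Z^{\xi_2}\,\frac1{\sqrt g}\sum_{v=0}^{g-1}|gk+g\kappa v\rangle,\qquad k\in\mathbb Z_\kappa .$$
The operators $Z^{g\kappa}$ and $X^{g\kappa}$ commute. On the range of $J_\xi$ they have eigenvalues $e^{2\pi i\xi_1/g}$ and $e^{-2\pi i\xi_2/g}$. These ranges, indexed by $\xi\bmod g$, therefore form an orthogonal decomposition of $\mathbb C^n$.

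Bob measures this decomposition, and Alice measures its complex conjugate. Each obtains two residues modulo $g$ per photon.

Fix an integer $S\ge2$. Using *cut* $s\in\{0,\dots,S-1\}$ means representing every residue by an integer in $[sg/S,\,sg/S+g)$. With representatives $\xi$ and $\eta$, Alice decodes by $J_\xi^\top$ and Bob decodes by $J_\eta^*$.

A cut is *unsafe* if one of Alice's residues is at circular distance less than $g/(2S)$ from $sg/S$. This margin plays the role of the demilitarized zone in [1]. Each residue makes at most one cut unsafe.

**Lemma 1.** *Suppose that the input is supported in $\Pi_{g/(2S)}$ and that both parties use the same safe cut on a photon pair. Then this pair is decoded exactly into $\Phi_\kappa$.*

*Proof.* For one pair, $D_zJ_\xi$ equals $J_{\xi+z}$ up to a phase. Hence
$$(J_\xi^\top\otimes J_\eta^*)|D_z\rangle\!\rangle=\text{phase}\cdot|J_\eta^*J_{\xi+z}\rangle\!\rangle .\tag{2}$$
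This vector vanishes unless $\eta\equiv\xi+z\pmod g$. If the cut is safe and $\|z\|_\infty<g/(2S)$, both coordinates of $\xi+z$ stay in the interval of representatives. The congruence then forces $\eta=\xi+z$, and (2) is a multiple of $\Phi_\kappa$. Linearity covers superpositions and entanglement with other systems. ∎

**Corollary 1.** *For $1\le j\le L$, one message with $2j+1$ values gives infinite diversity at every gain $r\le j$.*

*Proof.* Use $j$ pairs and $S=2j+1$. At most $2j$ cuts are unsafe, so Alice can announce a safe one. Take $g=\Theta(\log n)$. Then $K=\kappa^j$ has gain $j$, and (1) gives $\varepsilon\le Ce^{-c\log^2n}$. Smaller gains follow by discarding output qubits. ∎

The only cost that grows with the number of photons is that of naming the cut. The next section removes this growth.

## IV. Agreeing on a Safe Cut with Seven Bits

A random cut is unsafe with a probability that does not decay fast enough in $\gamma$. We need a common cut that is safe with certainty.

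We obtain it by remotely preparing an entangled state supported on the safe cuts. The last step below is the randomization step of Bennett et al. [11]. Their protocol has a positive failure probability, and the related protocols of Kundu and Lalonde [12] are approximate. We remove the error by a preliminary round that applies a quantum expander under remote control, a device used for testing entanglement in [13]. The task resembles the exclusion game of [14], but here both parties must learn the outcome.

In this section, $\tau=\operatorname{tr}/S$ on $S\times S$ matrices, and $\|W\|_2^2=\tau(W^*W)$. We write $A=A_+-A_-$ for the positive and negative parts of a Hermitian matrix.

Let $U_0,U_1$ be independent Haar unitaries, and put $U_2=U_0^*$ and $U_3=U_1^*$. Hastings [15] proved that the self-adjoint map
$$\mathcal E(W)=\tfrac14\sum_{t=0}^3U_t^*WU_t$$
has norm on traceless matrices tending in probability to $\sqrt3/2$ as $S\to\infty$. So there is an absolute constant $S_0$ such that, for every $S\ge S_0$, we can fix unitaries for which this norm is at most $\lambda=0.87$.

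The next lemma is a matrix analogue of finding a fractional matching in an expander graph.

**Lemma 2.** *Let $S\ge S_0$, and let $H$ satisfy $\tau(H)=1$ and $0.872\,I\le H\le1.001\,I$. Then there are $E_0,\dots,E_3\ge0$ with*
$$\sum_tE_t=I,\qquad\sum_tU_tE_tU_t^*=H .$$

*Proof.* The attainable matrices $\sum_tU_tE_tU_t^*$ form a compact convex set. If $H$ lies outside it, some Hermitian $B$ satisfies
$$\tau(HB)>\max_E\sum_t\tau(E_tB_t),\qquad B_t=U_t^*BU_t .$$
By semidefinite duality for quantum measurements [16], this maximum equals $\min\{\tau(A):A\ge B_t\text{ for all }t\}$. So there is a Hermitian $A$ with
$$A\ge B_t\ \text{ for all }t,\qquad\tau(HB)>\tau(A).\tag{3}$$
Subtracting the same multiple of $I$ from $A$ and $B$ preserves (3). We subtract the $(\lfloor S/100\rfloor+1)$-th smallest eigenvalue of $B$. Then $B_-$ has rank at most $0.01S$, and $B_+$ has rank at most $0.99S$.

If $W\ge0$ has rank at most $xS$, then $\tau(W)^2\le x\|W\|_2^2$. Separating the scalar and traceless parts of $W$ gives
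$$\|\mathcal E(W)\|_2\le\mu(x)\|W\|_2,\qquad\mu(x)=\sqrt{\lambda^2+(1-\lambda^2)x}.\tag{4}$$
The Appendix shows that if $A_1\le A_2$ are Hermitian with positive parts $P$ and $Q$, then
$$\tau(P)^2\le\sqrt{\tau(P)\tau(Q)}\;\tau(P^{1/2}Q^{1/2}).\tag{5}$$
Apply (5) to $B_t\le A$ and average over $t$. By the Cauchy–Schwarz inequality and (4),
$$\tau(B_+)^2\le\sqrt{\tau(B_+)\tau(A_+)}\;\tau\big(\mathcal E(B_+^{1/2})A_+^{1/2}\big)\le\mu(0.99)\,\tau(B_+)\tau(A_+).$$
Thus $\tau(B_+)\le\mu(0.99)\tau(A_+)$. The same argument applied to $-A\le-B_t$ gives $\tau(A_-)\le\mu(0.01)\tau(B_-)$.

Now $\mu(0.99)^2=0.997569<1.001^{-2}$ and $\mu(0.01)^2=0.759331<0.872^2$. Therefore
$$\tau(HB)\le1.001\,\tau(B_+)-0.872\,\tau(B_-)\le\tau(A_+)-\tau(A_-)=\tau(A),$$
which contradicts (3). ∎

**Lemma 3.** *Let $b\ge1$, and let $S\ge\max\{S_0,(400b)^2\}$ be a power of two. Suppose that Alice alone knows a set $\mathcal B\subset\{0,\dots,S-1\}$ with $|\mathcal B|\le b$. Using $\Phi_S\otimes\Phi_4$ and three alternating messages with $4$, $4$ and $8$ values, starting with Alice, both parties obtain the same $s\notin\mathcal B$ with probability one.*

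*Proof.* Prime-power dimension $S$ admits $S+1$ mutually unbiased bases [17]. Take eight of them as the columns of unitaries $V_1,\dots,V_8$. Let $P$ be the diagonal projection on $\mathcal B$, and put
$$G=\frac{I-P}{1-|\mathcal B|/S},\qquad H=\frac18\sum_{j=1}^8V_jGV_j^* .$$
Consider the Gram matrix of the vectors $V_j|s\rangle$, $s\in\mathcal B$. Its absolute row sums are at most $1+7b/\sqrt S\le1.0175$, so $\|\sum_jV_jPV_j^*\|\le1.0175$. It follows that
$$0.872\,I\le\Big(1-\frac{1.0175}8\Big)I\le H\le\frac{I}{1-b/S}\le1.001\,I .$$
Also $\tau(H)=1$. Alice takes the matrices $E_t$ given by Lemma 2. Bob needs to know only the fixed unitaries $U_t$ and $V_j$.

Alice applies the isometry $\sum_t|t\rangle\otimes(\sqrt{E_t})^\top$ to her half of $\Phi_S$, which produces
$$S^{-1/2}\sum_t|t\rangle\,|\sqrt{E_t}\rangle\!\rangle .$$
The first two messages implement a remotely controlled gate, as in [18].

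1. Alice coherently subtracts $t$ modulo $4$ from her half of $\Phi_4$, measures that half, and sends the result. Bob subtracts the result from his half, which then holds a coherent copy of $t$.
2. Bob applies $U_t$ controlled by his copy. He measures the copy in the Fourier basis and sends the result. Alice cancels the resulting phase on her register $t$.

For all outcomes, the state is now $S^{-1/2}\sum_t|t\rangle|U_t\sqrt{E_t}\rangle\!\rangle$. It is pure, and Bob's reduced state is $H/S$. The pure state
$$(8S)^{-1/2}\sum_{j=1}^8|j\rangle\,|V_j\sqrt G\rangle\!\rangle$$
has the same reduced state on Bob's side, so Alice can reach it by a local isometry.

3. Alice applies this isometry, measures $j$, and sends it. Bob applies $V_j^*$.

The final state is proportional to $\sum_{s\notin\mathcal B}|s\rangle|s\rangle$, and both parties measure $s$. ∎

## V. From Finite to Infinite Diversity

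### A. Infinite Diversity with Nine Public Bits

Lemma 3 needs noiseless entanglement. The first photon pair supplies it, at the cost of one ternary symbol.

**Theorem 1.** *Let $L\ge1$, and let $S$ be the least power of two with $S\ge\max\{S_0,(800L)^2\}$. Let $n=\kappa g^2$, where $\kappa\ge8S$ and $g\ge2S$ are powers of two. There is a coherent protocol with three alternating messages of $12$, $4$ and $8$ values, and with output dimension $K=\kappa^L/(4S)$, whose error on every input state $\rho$ satisfies*
$$\varepsilon\le\operatorname{tr}\big[\rho\,(I-\Pi_{g/(2S)})\big].\tag{6}$$
*On the channel state $\rho_\gamma$,*
$$\varepsilon\le4L\exp\!\Big(-\frac{g^2}{32s_1^2S^2}\Big).\tag{7}$$
*Consequently, $384$ transcripts give infinite diversity at every gain $0\le r\le L$.*

*Proof.* Both parties measure the residues of all $L$ photons. They then proceed as follows.

1. For the first pair they use three cuts. Alice announces a safe one, and both decode.
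2. They split the decoded registers into factors of dimensions $S$, $4$ and $\kappa/(4S)$.
3. For the other pairs they use $S$ cuts. Alice knows the set $\mathcal B$ of unsafe cuts, and $|\mathcal B|\le2L$. They run Lemma 3 on the first two factors from step 2.
4. They decode the other $L-1$ pairs with the resulting cut. They output these pairs together with the third factor from step 2.

Alice needs no reply before the first message of Lemma 3, so she sends it together with her announcement in step 1. The three messages have $3\cdot4$, $4$ and $8$ values, and they fit in $4+2+3=9$ bits.

Suppose that the input is supported in $\Pi=\Pi_{g/(2S)}$. Since $g/(2S)\le g/6$, Lemma 1 shows that step 1 gives exactly
$$\Phi_\kappa=\Phi_S\otimes\Phi_4\otimes\Phi_{\kappa/(4S)},$$
whatever the measured residues are. Lemma 3 then gives a common safe cut with certainty. By Lemma 1 again, the output is exactly $\Phi_K$.

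The error of a protocol on a state $\rho$ has the form $\operatorname{tr}(\rho F)$, for an operator $0\le F\le I$. We have shown that $\Pi F\Pi=0$. Hence $F\le I-\Pi$, which is (6). Inequality (7) follows from (1).

Finally, take $g=\Theta(\log n)$. The gain is $L$, and $\varepsilon\le Ce^{-c\log^2n}$ decays faster than every power of $\gamma$. Discarding output qubits gives all smaller gains. ∎

*Remark.* Lemma 3 also applies to the classical $X$–$Y$ model of [1] on a cyclic frame, provided that the parties share $O(\log(2L))$ noiseless entangled qubit pairs. Cut $s$ then shifts all bin borders by $s/S$. After seven public bits, all $L$ bin numbers agree, except with probability at most $2Le^{-\gamma/(16S^2)}$. The cut and the transcript depend only on the fractional parts of Alice's times, so her $L\log_2N$ key bits are uniform and independent of the transcript.

### B. The Optimal Error Exponent

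The next theorem shows that further discussion affects only the constant in the exponent.

**Theorem 2.** *Let $\varepsilon^*(M,K)$ be the infimum of the error on $\rho_\gamma$ over coherent protocols with $M$ transcripts and output dimension $K$. There are constants $c_0,c,C>0$ such that, for every $M\ge384$ and every power of two $K$ with $2^{10L}\le K\le c_0n^L$,*
$$\exp\!\big(-Cn/K^{1/L}\big)\le\varepsilon^*(M,K)\le\exp\!\big(-cn/K^{1/L}\big).$$
*The constants do not depend on $M$.*

*Proof.* For the upper bound, choose a power of two $\kappa\in[8SK^{1/L},32SK^{1/L})$ such that $n/\kappa$ is a power of four. For small $c_0$, Theorem 1 applies, and the prefactor in (7) is absorbed in the exponent. Discard the surplus output qubits.

For the lower bound, let $\varphi$ be the uniform superposition of $h=\lceil\sqrt n\rceil$ consecutive slots, and put $\phi=\varphi^{\otimes L}$. Apply a uniformly random $\overline{D_w}\otimes D_w$ to the product vector $\bar\phi\otimes\phi$. This gives the separable state
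$$\sum_zq(z)|\Psi_z\rangle\langle\Psi_z|,\qquad q(z)=n^{-L}|\langle\phi|D_z|\phi\rangle|^2 .$$
Let $f_z$ be the output fidelity of the protocol on $\Psi_z$. Protocols preserve separability, and a separable state has fidelity at most $1/K$ with $\Phi_K$. Hence
$$\sum_zq(z)f_z\le1/K.\tag{8}$$

Put $\Delta=4\sqrt{n/K^{1/L}}$, so that $4\le\Delta\le\sqrt n/8$. For $|a|,|b|\le\Delta$, the number $\langle\varphi|X^aZ^b|\varphi\rangle$ is a sum of at least $h/2$ terms of modulus $1/h$. Their phases lie in an arc of length $\pi/2$, so the squared modulus of the sum is at least $1/8$.

The box $\|z\|_\infty\le\Delta$ therefore has $q$-mass at least $(\Delta^2/(8n))^L\ge2/K$. By (8), it contains a point $z$ with $f_z\le1/2$. The channel produces this $z$ with probability at least $e^{-C\Delta^2}$, which proves the lower bound. ∎

### C. Finite Diversity with One Public Bit

The converse has two parts. First, one bit cannot remove a mismatch of dimensions between two maximally entangled states. Second, single-slot jumps can simulate such a mismatch.

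**Lemma 4.** *Suppose that $K$ does not divide $R$. A protocol with two transcripts and output dimension $K$ has error at least $1/(4R^2)$ on $\Phi_R$. With one transcript, the error is at least $1/(2R)$.*

*Proof.* Two transcripts amount to one bit $t\in\{1,2\}$ sent by one party, say Alice. Purify all local operations, and let $\psi_t$ be the unnormalized final vector in branch $t$. Its squared Schmidt coefficients are $e_{t,i}/R$, where the $e_{t,i}$ are the eigenvalues of matrices $E_t\ge0$ with $E_1+E_2=I_R$.

Projecting the output registers onto $\Phi_K$ gives a vector $\Phi_K\otimes\chi_t$, and
$$\varepsilon=\sum_t\|\psi_t-\Phi_K\otimes\chi_t\|^2 .$$
Write the squared Schmidt coefficients of $\Phi_K\otimes\chi_t$ as $f_{t,i}/R$. Sort all lists in decreasing order and pad them with zeros. Each list $f_t$ is constant on consecutive blocks of length $K$.

Mirsky's inequality [19] states that the Euclidean distance between the sorted singular values of two matrices is at most their Frobenius distance. It gives
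$$\sum_{t,i}\big(\sqrt{e_{t,i}}-\sqrt{f_{t,i}}\big)^2\le R\varepsilon.\tag{9}$$
Since $\sum e_{t,i}=R$ and $\sum f_{t,i}\le R$, the Cauchy–Schwarz inequality yields $\sum|e_{t,i}-f_{t,i}|\le2R\sqrt\varepsilon$.

Because $E_2=I-E_1$, for almost every $\theta\in(0,1)$ we have
$$\#\{i:e_{1,i}>\theta\}+\#\{i:e_{2,i}>1-\theta\}=R .$$
The same count for $f$ is a multiple of $K$, so the two counts differ by at least one. Integrating over $\theta$ gives $\sum|e_{t,i}-f_{t,i}|\ge1$. Hence $\varepsilon\ge1/(4R^2)$.

With one transcript, $e_{1,R}=1$ and $e_{1,R+1}=0$, while $f_{1,R}=f_{1,R+1}$. These two terms contribute at least $1/2$ to (9). ∎

Lemma 4 does not apply directly to the channel, because $K$ may divide $n^L$. We therefore construct a projection of odd rank that involves, almost exactly, only single-slot jumps. The construction is a discrete Thouless pump [20]. Its rank defect reflects the index of almost commuting unitaries studied by Exel and Loring [21].

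**Lemma 5.** *Let $m\ge1$ and $nm\ge20$. On $\mathbb C^n\otimes\mathbb C^{2m}$ there are a projection $Q$ of rank $nm-1$ and an operator*
$$Q'=\sum_{a,b\in\{0,\pm1\}}X^aZ^b\otimes T_{ab}$$
*such that $\|Q-Q'\|\le C_\nu m^{-\nu}$ for every $\nu>0$. The constant $C_\nu$ depends only on $\nu$.*

*Proof.* Put $\ell=nm$, and let $\tilde X,\tilde Z$ be the time and frequency shifts on $\mathbb C^\ell$. Fix smooth nondecreasing functions $\alpha,\beta:\mathbb R\to[0,\pi/2]$, where $\alpha$ rises from $0$ to $\pi/2$ on $[0.1,0.4]$ and $\beta$ does so on $[0.6,0.9]$. Write $\alpha_u=\alpha(u/\ell)$ and $\beta_u=\beta(u/\ell)$.

For $0\le u\le\ell-2$, define in $\mathbb C^\ell\otimes\mathbb C^2$
$$v_u=\cos\alpha_u\,|u,0\rangle+\sin\alpha_u\cos\beta_u\,|u,1\rangle+\sin\beta_u\,|u+1,0\rangle .$$
Whenever $\beta_u\ne0$, we have $\alpha_u=\alpha_{u+1}=\pi/2$. The vectors are therefore orthonormal, and $Q=\sum_u|v_u\rangle\langle v_u|$ is a projection of rank $\ell-1$.

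Up to symmetry, the only nonzero entries of $Q$ are the following, for $0\le u\le\ell-1$:
$$\begin{aligned}\langle u,0|Q|u,0\rangle&=\cos^2\alpha_u+\sin^2\beta_{u-1},&\langle u,1|Q|u,1\rangle&=\sin^2\alpha_u\cos^2\beta_u,\\ \langle u,0|Q|u,1\rangle&=\cos\alpha_u\sin\alpha_u,&\langle u+1,0|Q|u,1\rangle&=\sin\beta_u\cos\beta_u .\end{aligned}$$
As functions of $u/\ell$, the first equals $1$ near both ends of $[0,1]$, and the others vanish there. All four are thus smooth periodic functions, with derivative bounds independent of $\ell$.

Truncate their Fourier series to frequencies $|k|\le m$. This changes $Q$ by at most $C_\nu m^{-\nu}$ in norm. The result $Q'$ is a sum of operators $\tilde X^a\tilde Z^k$, with $|a|\le1$ and $|k|\le m$, tensored with $2\times2$ matrices.

In the Fourier basis, $\tilde Z|\hat p\rangle=|\widehat{p+1}\rangle$ and $\tilde X|\hat p\rangle=e^{-2\pi ip/\ell}|\hat p\rangle$. Write $p=mp'+p''$ with $0\le p''<m$, and identify $|\hat p\rangle$ with $|\widehat{p'}\rangle\otimes|p''\rangle\in\mathbb C^n\otimes\mathbb C^m$. Then $\tilde X$ is $X$ tensored with a diagonal matrix. Adding $k$ to $p$, with $|k|\le m$, changes $p'$ by at most one. So $\tilde Z^k$ involves only $Z^{-1}$, $I$ and $Z$ on the first factor, and $Q'$ has the stated form. ∎

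**Theorem 3.** *For every $L\ge1$ and every choice of output dimensions $K=K(\gamma)\ge2$, coherent protocols with two transcripts have diversity $d\le L$. With one transcript, $d\le L/2$.*

*Proof.* Write the error on a state $\rho$ as $\operatorname{tr}(\rho F)$, with $0\le F\le I$. The error $\varepsilon$ on $\rho_\gamma$ satisfies
$$\varepsilon\ge p_0\sum_{z\in\{0,\pm1\}^{2L}}\|F^{1/2}\Psi_z\|^2.\tag{10}$$
If $K$ does not divide $n^L$, Lemma 4 applied to $\Psi_0$ gives the claimed bounds. Otherwise $K$ is even, which we now assume.

Fix $\delta>0$ and take $m=\lceil n^\delta\rceil$ in Lemma 5. Put
$$R=(nm-1)^L,\qquad\psi=\frac{|Q^{\otimes L}\rangle\!\rangle}{\sqrt R},\qquad\psi'=\frac{|Q'^{\otimes L}\rangle\!\rangle}{\sqrt R}.$$
These are vectors of the photons together with local auxiliary registers. Up to local isometries, $\psi$ is $\Phi_R$, and $R$ is odd. Run the protocol on the photons of $\psi$ and ignore the auxiliary registers. By Lemma 4,
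$$\|F^{1/2}\psi\|\ge\frac1{2R}.$$
Each party's space has dimension $(2nm)^L\le CR$. Hence $\|\psi-\psi'\|\le C'_\nu m^{-\nu}$. If $\nu\delta>L(1+\delta)$ and $n$ is large, this is at most $1/(4R)$. So $\|F^{1/2}\psi'\|\ge1/(4R)$.

By the form of $Q'$, we can write $\psi'=\sum_{z\in\{0,\pm1\}^{2L}}\Psi_z\otimes\chi_z$, where $\sum_z\|\chi_z\|^2=\|\psi'\|^2\le4$. The Cauchy–Schwarz inequality and (10) give
$$\frac1{4R}\le\sum_z\|F^{1/2}\Psi_z\|\,\|\chi_z\|\le2\sqrt{\varepsilon/p_0}.$$
Thus $\varepsilon\ge p_0/(64R^2)\ge cn^{-2L(1+\delta)}$. Since $n=\Theta(\sqrt\gamma)$ and $\delta$ is arbitrary, $d\le L$.

With one transcript, Lemma 4 gives $\|F^{1/2}\psi\|\ge(2R)^{-1/2}$. The same steps give $\varepsilon\ge c/R$, and hence $d\le L/2$. ∎

Combining Corollary 1 with Theorems 1 and 3 gives the following.

**Corollary 2.** *Let $M^*(r,L)$ be the least number of transcripts with which coherent reconciliation attains infinite diversity at gain $r$. For every $L$,*
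$$M^*(r,L)=3\quad\text{for }0\le r\le1,$$
$$3\le M^*(r,L)\le\min\{2\lceil r\rceil+1,\,384\}\quad\text{for }1<r\le L .$$

## VI. Example of a Single Photon Pair and Its Diversity

Both bounds of Theorem 3 are attained when $L=1$.

**Proposition 2.** *Let $L=1$, and let $K\ge2$ be a fixed power of two. The optimal diversity of coherent reconciliation is as follows.*

| Number of transcripts | $1$ | $2$ | $\ge3$ |
|---|---|---|---|
| Optimal diversity | $1/2$ | $1$ | $\infty$ |

*Proof.* By Theorem 3 and Corollary 1, it remains to construct protocols for the first two columns.

*Two transcripts.* Take a power of two $w=\Theta(\log n)$. Both parties measure the time slot modulo $w$. Alice announces a border $\theta\in\{0,w/2\}$ at circular distance at least $w/4$ from her residue. Each party writes the slot modulo $n$ as
$$u=x+w(k+Kv),\qquad x\in[\theta,\theta+w),\quad0\le k<K,$$
then measures $v$ and keeps the register $k$.

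For a shift $(a,b)$ with $|a|<w/4$, the output is $K^{-1/2}\sum_k\omega^{bwk}|k\rangle|k\rangle$. Its error is at most $(2\pi bwK/n)^2$. Averaging over the noise gives $\varepsilon=O(n^{-2}\log^2n)$, so $d=1$.

*One transcript.* Write $n=\kappa g^2$ with $\kappa\in\{K,2K\}$. Let $X_\kappa,Z_\kappa$ be the shifts on $\mathbb C^\kappa$. Up to phases, $J_{\xi+(g,0)}=J_\xi X_\kappa$ and $J_{\xi+(0,g)}=J_\xi Z_\kappa$.

These two shifts commute in the connected group of unitaries modulo phases. On the lines of the unit grid in $\mathbb R^2$, we can therefore choose a Lipschitz map $W$ into this group such that
$$W(x+1,y)=W(x,y)X_\kappa,\qquad W(x,y+1)=W(x,y)Z_\kappa .$$
Extend $W$ to each unit square by making it constant along rays from the centre. At the centres, choose any values that respect the two relations.

Up to a phase, $J_\xi W(\xi/g)^*$ now depends only on $\xi\bmod g$. Both parties can decode with it without communicating. By (2), Alice's residue is uniform, and the output is proportional to
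$$|W((\xi+z)/g)\,W(\xi/g)^*\rangle\!\rangle .$$
Let $\varrho$ be the distance from $\xi$ to the nearest centre of the grid scaled by $g$. The error is at most $C\min\{1,\|z\|^2/\varrho^2\}$. Averaging over the $g^2$ residues and over $z$ gives $\varepsilon=O(g^{-2}\log g)=O(n^{-1}\log n)$. Discard one output qubit pair if $\kappa=2K$. This gives $d=1/2$. ∎

## VII. Conclusions

Once the arrival times are measured, infinite diversity at full multiplexing gain needs a public discussion that grows with the number of photons. With ideal coherent processing in the model of Section II, nine bits suffice for every number of photons. In the range of Theorem 2, they also attain the optimal error exponent up to a constant factor. One bit never gives infinite diversity for entangled output.

Three questions remain open. The exact value of $M^*(r,L)$ for $r>1$ is undetermined within the bounds of Corollary 2. Our protocol uses a two-bit reply from Bob, and we do not know whether a bounded one-way message suffices. Finally, the SNR required by Theorem 1 grows polynomially in $L$, with large constants that we have not tried to optimize.

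## Appendix: Proof of the Trace Inequality (5)

Let $A_1\le A_2$ have positive parts $P$ and $Q$. Since $Q\ge A_2\ge A_1$,
$$P^{1/2}QP^{1/2}\ge P^{1/2}A_1P^{1/2}=P^2 .$$
The square root is operator monotone. With Schatten norms normalized by $\tau$, this gives $\tau(P)\le\|Q^{1/2}P^{1/2}\|_1$. By Hölder's inequality,
$$\|Q^{1/2}P^{1/2}\|_1\le\|Q^{1/4}\|_4\,\|Q^{1/4}P^{1/4}\|_2\,\|P^{1/4}\|_4=\big(\tau(P)\tau(Q)\big)^{1/4}\,\tau(P^{1/2}Q^{1/2})^{1/2}.$$
Squaring gives (5). ∎

## References

[1] S. S. Al-Qahtani, S. Li, and J. J. Boutros, "Diversity in coded TE-QKD channels: Achieving infinite diversity out of finite system resources," arXiv:2608.05432, 2026.

[2] J. J. Boutros and E. Soljanin, "Time-entanglement QKD: Secret key rates and information reconciliation coding," arXiv:2301.00486, 2023.

[3] O. Dunkelman, Z. Geyzel, C. Keller, N. Keller, E. Ronen, A. Shamir, and R. J. Tessler, "Consistent high dimensional rounding with side information," arXiv:2008.03675, 2020.

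[4] R. N. Karasev, "An analogue of Gromov's waist theorem for coloring the cube," arXiv:1109.1078, 2011.

[5] M. Matdinov, "Size of components of a cube coloring," arXiv:1111.3911, 2011.

[6] H.-K. Lo and H. F. Chau, "Unconditional security of quantum key distribution over arbitrarily long distances," *Science*, vol. 283, 1999.

[7] D. Gottesman, A. Kitaev, and J. Preskill, "Encoding a qubit in an oscillator," *Phys. Rev. A*, vol. 64, 012310, 2001.

[8] D. Gottesman and J. Preskill, "Secure quantum key distribution using squeezed states," *Phys. Rev. A*, vol. 63, 022309, 2001.

[9] A. Ambainis and K. Yang, "Towards the classical communication complexity of entanglement distillation protocols with incomplete information," in *Proc. IEEE Conf. Computational Complexity*, 2004.

[10] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

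[11] C. H. Bennett, P. Hayden, D. W. Leung, P. W. Shor, and A. Winter, "Remote preparation of quantum states," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] S. Kundu and O. Lalonde, "Near-optimal entanglement-communication tradeoffs for remote state preparation," arXiv:2602.09428, 2026.

[13] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, "Local tests of global entanglement and a counterexample to the generalized area law," in *Proc. IEEE FOCS*, 2014.

[14] C. Perry, R. Jain, and J. Oppenheim, "Communication tasks with infinite quantum-classical separation," *Phys. Rev. Lett.*, vol. 115, 030504, 2015.

[15] M. B. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A*, vol. 76, 032315, 2007.

[16] H. P. Yuen, R. S. Kennedy, and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

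[17] W. K. Wootters and B. D. Fields, "Optimal state-determination by mutually unbiased measurements," *Ann. Phys.*, vol. 191, 1989.

[18] J. Eisert, K. Jacobs, P. Papadopoulos, and M. B. Plenio, "Optimal local implementation of nonlocal quantum gates," *Phys. Rev. A*, vol. 62, 052317, 2000.

[19] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.

[20] D. J. Thouless, "Quantization of particle transport," *Phys. Rev. B*, vol. 27, 6083, 1983.

[21] R. Exel and T. A. Loring, "Invariants of almost commuting unitaries," *J. Funct. Anal.*, vol. 95, 1991.
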